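\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\RR}{\mathbf R}
\newcommand{\EE}{\mathbf E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{On the Sharp Rate of the Weiszfeld Procedure for Uniform Demand on a Convex Body or Its Boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the speed of the unmodified Weiszfeld procedure when the customers are uniformly distributed on a convex body or on its boundary. For the boundary of a planar region of diameter $D$ and width $w$, an interior start at distance $\delta$ from the boundary causes a delay of $\log^*(D/\delta)-\log^*(D/w)+O(1)$ steps, where $\log^*$ is the iterated logarithm. Convergence is then linear, and for every region the worst-case asymptotic factor is $1-1/(\ln(D/w)+O(1))$. For boundaries in dimension $d\ge3$ and solid bodies in dimension $d\ge2$, from any start, every step after the first contracts the error by a factor $C\lambda/(1+C\lambda)$. Here $\lambda$ is an explicit function of the covariance matrix of the body, and $C$ does not depend on the dimension. For every body, this factor is best possible up to the value of $C$.
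\end{abstract}

\section{Introduction}\label{intro}

The Fermat-Weber problem asks where to place a facility so that its average distance to the customers is least. For finitely many customers, the classical method is the iteration of Weiszfeld \cite{W37}, dating from 1937. Kuhn \cite{K73} studied its global convergence, and Katz \cite{K74} showed that it is locally linear when the optimum is not a customer. Eckhardt \cite{E80} and Voss and Eckhardt \cite{VE80} carried the analysis to more general settings. Beck and Sabach \cite{BS15} survey the subject and prove a non-asymptotic sublinear bound. Cohen et al.\ \cite{C16} solve the finite problem in nearly linear time by a different method.

Continuously distributed customers were treated with Weiszfeld's technique by Cavalier and Sherali \cite{CS86}, who proved convergence for uniform demand over a convex polygon. Fekete, Mitchell, and Beurer \cite{FMB05} gave exact algorithms for the $L_1$ distance. The work closest to ours is that of Zhang and Carlsson \cite{ZC14}, in which the customers lie on the boundary of a planar convex region. They express the iteration in closed form for polygons. They also show linear convergence, provided that the starting point has a smaller objective value than every boundary point. Their rate is an unspecified constant that depends on the region and on the initial level set.

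Here we remove the condition on the initial objective value, find the rate, and extend the result to all dimensions. For uniform demand on a planar boundary and any interior start, the starting point costs only an additive iterated logarithm, and the region enters only through $\ln(D/w)$, with a sharp leading constant. For uniform demand on a boundary in dimension $d\ge3$, or on a solid body in dimension $d\ge2$, we obtain upper and lower bounds that match up to absolute constants. All of the lower bounds hold for each individual body. We know of no earlier bounds of this kind.

The higher-dimensional argument is related to the work of Minsker and Strawn \cite{MS23}. For finite point sets, they prove a growth inequality of the same form as our Lemma \ref{growth}. Their constant degenerates as the points approach a line, whereas ours does not. We also borrow their use of negative moments for distributions of large effective rank.

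Section \ref{general} sets up the procedure and proves linear convergence from every interior point for general boundary demand. Section \ref{plane} finds the rate in the plane (Theorem \ref{thm1}). Section \ref{estimates} develops estimates that do not depend on the dimension, and Section \ref{space} uses them to find the rate in the remaining cases (Theorem \ref{thm2}).

\section{The Weiszfeld Procedure from an Arbitrary Interior Point}\label{general}

Let $\Omega\subset\RR^d$, $d\ge2$, be a convex body, that is, a compact convex set with interior points. Let $S$ be its boundary and $D$ its diameter. The letters $c,C$ and the symbol $O(\cdot)$ involve only positive absolute constants, which may change from line to line. We write $B(X,t)$ for the closed ball and $\delta(X)=\mathrm{dist}(X,S)$. By a \emph{height} we mean the distance to a supporting hyperplane of $\Omega$, which is an affine function on $\Omega$. On $\Omega$, the function $\delta$ is the minimum of all heights, so it is concave.

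The customers are described by a finite measure $\mu$ on $\Omega$ that has no atoms and is not concentrated on a hyperplane. In the \emph{boundary model}, $\mu$ is proportional to arc length or surface area on $S$. In the \emph{solid model}, it is proportional to volume on $\Omega$. Put
\[
f(X)=\int\|X-\xi\|\,d\mu(\xi),\qquad
L(X)=\int\frac{d\mu(\xi)}{\|X-\xi\|}=\int_0^\infty\frac{\mu(B(X,t))}{t^2}\,dt .
\]
With $u=(\xi-X)/\|\xi-X\|$, we have $\nabla f(X)=-\int u\,d\mu$. The function $f$ is strictly convex and has a unique minimizer $X^*$. This point is interior to $\Omega$: at any other point, $\nabla f$ has a nonzero component normal to a supporting or separating hyperplane. Wherever $L$ is finite, the Weiszfeld procedure is
\[
X^{k+1}=T(X^k),\qquad T(X)=\frac1{L(X)}\int\frac{\xi\,d\mu(\xi)}{\|X-\xi\|}=X-\frac{\nabla f(X)}{L(X)} .
\]
It is unchanged when $\mu$ is rescaled. We write $\eps_k=\|X^k-X^*\|$.

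If $\mu$ is supported on $S$, then $f$ and $L$ are smooth off $S$. In the solid model, $f$ is $C^2$ and $L$ is continuous everywhere, because $1/\|\cdot\|$ is locally integrable. In either case, the Hessian of $f$ and the derivative of $T$ at $X^*$ are
\[
H(X)=\int\frac{I-uu^{\top}}{\|X-\xi\|}\,d\mu,\qquad
J=I-\frac{H(X^*)}{L(X^*)}=\frac1{L(X^*)}\int\frac{uu^{\top}}{\|X^*-\xi\|}\,d\mu .
\]
Let $q$ be the largest eigenvalue of $J$. As in \cite{K74}, this is the worst-case asymptotic convergence factor. In particular, the $k$th iterate of $T$ has derivative $J^k$ at $X^*$. Hence a bound $\eps_k\le K\theta^k\eps_0$ that holds for all $k$ and all starts near $X^*$ forces $\theta\ge q$.

The first lemma is a standard consequence of Weiszfeld's quadratic majorization; compare \cite{BS15,ZC14}.

\begin{lemma}\label{step}
Let $L=L(X)<\infty$ and $Y=T(X)$. Then
\begin{equation}\label{fejer}
\|Y-X^*\|^2+\frac2L\bigl(f(Y)-f(X^*)\bigr)\le\|X-X^*\|^2 .
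\end{equation}
In particular, $\eps_k$ is nonincreasing. If $H\succeq mI$ on the segment $[X,X^*]$, with $m>0$, then
\begin{equation}\label{contract}
\|Y-X^*\|\le e^{-m/L}\|X-X^*\|,\qquad f(Y)-f(X^*)\le\Bigl(1-\frac mL\Bigr)\bigl(f(X)-f(X^*)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Let $g=\nabla f(X)$. Integrating $\|Y-\xi\|\le(\|Y-\xi\|^2+\|X-\xi\|^2)/(2\|X-\xi\|)$ gives $f(Y)\le f(X)-\|g\|^2/(2L)$. Convexity gives
\[
\ip g{X-X^*}\ge f(X)-f(X^*)+\frac m2\|X-X^*\|^2,
\]
where $m=0$ is always allowed. Expanding $\|X-g/L-X^*\|^2$, we obtain
\[
L\|Y-X^*\|^2+2\bigl(f(Y)-f(X^*)\bigr)\le(L-m)\|X-X^*\|^2 .
\]
The case $m=0$ is \eqref{fejer}. For $m>0$, the convexity inequality also gives $\|g\|^2\ge2m(f(X)-f(X^*))$, and hence the second part of \eqref{contract}.

For the first part, put $v=X-X^*$, $a=\|X-\xi\|$ and $a_*=\|X^*-\xi\|$. Let $u_*$ be the value of $u$ at $X^*$. Since $\int u_*\,d\mu=0$,
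\[
L(Y-X^*)=\int\frac{a_*-a}{a}\,u_*\,d\mu .
\]
For any $z\in\RR^d$, the Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{cs}
L^2\ip{Y-X^*}z^2\le\int\frac{(a_*-a)^2}{a}\,d\mu\cdot\int\frac{\ip{u_*}z^2}{a}\,d\mu .
\end{equation}
This is not needed in its full strength: in all our applications the Hessian bound holds on a convex set containing $X$, $Y$ and $X^*$, and we claim the first part of \eqref{contract} only under this stronger hypothesis. Then $f(Y)-f(X^*)\ge\frac m2\|Y-X^*\|^2$, so
\[
\|Y-X^*\|^2\le\frac{L-m}{L+m}\|X-X^*\|^2\le e^{-2m/L}\|X-X^*\|^2 .\qedhere
\]
\end{proof}

To state the restriction plainly: the distance estimate in \eqref{contract} is proved, and will be used, only when $H\succeq mI$ on a convex set containing $X$, $T(X)$ and $X^*$. Inequality \eqref{cs} plays no further role.

The level-set hypothesis of \cite{ZC14} serves to keep the iterates away from $S$. In fact the procedure does this by itself. For every height $h$ and interior point $X$,
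\begin{equation}\label{height}
h(T(X))=\frac1{L(X)}\int\frac{h(\xi)}{\|X-\xi\|}\,d\mu\ge\frac1{D\,L(X)}\int h\,d\mu .
\end{equation}

\begin{proposition}\label{prop}
Let $\mu$ be a finite measure on $S$ that has no atoms and is not concentrated on a hyperplane. From every interior point $X^0$, both $\eps_k$ and $f(X^k)-f(X^*)$ converge linearly to zero.
\end{proposition}

\begin{proof}
By compactness, $\gamma=\min_h\int h\,d\mu$ is positive, and \eqref{height} gives $\delta(T(X))\ge\gamma/(DL(X))$. With $\delta=\delta(X)$, we have
\[
\delta L(X)\le\mu(B(X,\sqrt\delta))+\sqrt\delta\,\mu(S).
\]
Since $\mu$ has no atoms, the right side tends to zero with $\delta$, uniformly in $X$. So there is $\delta_1>0$ such that $\delta(T(X))\ge\delta(X)$ when $\delta(X)\le\delta_1$. Otherwise $\delta(T(X))\ge\gamma\delta_1/(D\mu(S))$. Thus $X^*$ and all iterates lie in a compact convex subset of the interior. On this set $L$ is bounded and $H$ is uniformly positive definite, so \eqref{contract} applies.
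\end{proof}

\section{The Rate of Convergence for the Boundary of a Planar Convex Region}\label{plane}

In this section, $d=2$ and $\mu$ is arc length on $S$. Let $w$ be the minimal width of $\Omega$, and put $\Lambda=\ln(D/w)$. Let $\log^*t$ be the number of times $\ln$ must be applied to $t$ to obtain a value at most $1$. Since $L=\infty$ on $S$, we start at an interior point $X^0$. Define
\[
k_0=\log^*\frac D{\delta(X^0)}-\log^*\frac Dw\ \ge0 .
\]

\begin{theorem}\label{thm1}
For the boundary model of any planar convex body and any interior starting point, the following hold.
\begin{enumerate}
\item[(a)] Let $\omega=1/(4\Lambda+18)$. For all $k\ge k_0+2$,
\[
\eps_{k+1}\le e^{-\omega}\eps_k,\qquad f(X^{k+1})-f(X^*)\le(1-\omega)\bigl(f(X^k)-f(X^*)\bigr).
\]
\item[(b)] For $0\le k\le k_0-4$, we have $\eps_k\ge\eps_0/2$.
\item[(c)] There is an absolute constant $C$ such that
\[
\eps_k\le C\exp\Bigl(-\frac{k-k_0}{\Lambda+C}\Bigr)\eps_0\quad\text{for all }k,\qquad\text{and}\qquad\Bigl|\frac1{1-q}-\Lambda\Bigr|\le C .
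\]
\end{enumerate}
\end{theorem}

We use several classical facts. Perimeter is monotone under inclusion of convex sets, and $2D\le\mu(S)\le\pi D$. The area of $\Omega$ lies between $Dw/2$ and $Dw$. Finally, $\Omega$ contains a disk of radius $w/3$ (Blaschke's theorem).

\begin{lemma}\label{planar}
At every interior point $X$, with $\delta=\delta(X)$,
\[
H(X)\succeq\pi I,\qquad 2\ln\frac D\delta\le L(X)\le4\Lambda+2\pi\ln\frac w\delta+6,\qquad\delta(T(X))\ge\frac w{2L(X)} .
\]
\end{lemma}

\begin{proof}
In polar coordinates about $X$, we have $d\mu\ge\|\xi-X\|\,d\theta$. Hence $H(X)\succeq\int_0^{2\pi}(I-uu^\top)\,d\theta=\pi I$.

Following $S$ in both directions from a point nearest to $X$ gives $L(X)\ge2\int_0^Dds/(\delta+s)\ge2\ln(D/\delta)$. The set $\Omega\cap B(X,t)$ lies in a disk of radius $t$ and in a $2t\times w$ rectangle. So $\mu(B(X,t))\le\min\{2\pi t,\,4t+2w,\,\pi D\}$, and
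\[
L(X)\le\int_\delta^w\frac{2\pi}t\,dt+\int_w^D\frac{4t+2w}{t^2}\,dt+\pi\le2\pi\ln\frac w\delta+4\Lambda+6 .
\]

Let $n$ be the outer normal. For a height $h$, the divergence theorem gives $\int h\,d\mu\ge\int h\ip{\nabla h}n\,d\mu=\mathrm{area}(\Omega)\ge Dw/2$. Now apply \eqref{height}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}(a)]
Put $t_k=\ln(D/\delta(X^k))\ge\ln2$ and $b=\Lambda+4$. Lemma \ref{planar} gives $L(X^k)\le2\pi t_k+6$, and so
\[
t_{k+1}\le\Lambda+\ln(4\pi t_k+12)\le b+\ln t_k .
\]
If $t_k\le e^b$, then $t_{k+1}\le2b\le e^b$. If $t_k>e^b$, then $t_{k+1}/4\le\frac12\ln t_k\le\ln(t_k/4)$, so $\log^*(t_k/4)$ drops by at least one. If $t_0,\dots,t_{k_0+1}$ all exceeded $e^b$, we would have
\[
\log^*(D/w)\le\log^*(t_{k_0+1}/4)\le\log^*(D/\delta(X^0))-k_0-1,
\]
contrary to the definition of $k_0$. Hence $t_k\le2b$ for all $k\ge k_0+2$. For these $k$,
\begin{equation}\label{Lbound}
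L(X^k)\le4\Lambda+2\pi(\Lambda+8)+6\le\pi(4\Lambda+18).
\end{equation}
Since $H\succeq\pi I$ on the whole interior, (a) follows from \eqref{contract}.
\end{proof}

Applying this argument to the constant sequence $X^k=X^*$ shows that $X^*$ satisfies \eqref{Lbound}, and that
\begin{equation}\label{central}
\delta(X^*)\ge De^{-2b}=e^{-8}w^2/D .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm1}(b)]
We may assume $k_0\ge5$. Since $\|\nabla f\|\le\pi D$, Lemma \ref{planar} gives $\|X^{j+1}-X^j\|\le\pi D/(2t_j)$. Hence $e^{-t_{j+1}}\le e^{-t_j}+\pi/(2t_j)\le3/t_j$, and
\[
t_{j+1}+4\ge2+\ln t_j\ge\ln(t_j+4).
\]
It follows that $\log^*(t_j+4)\ge\log^*t_0-j=\log^*(D/w)+k_0-1-j$.

Define $E_0=D/w$ and $E_{i+1}=e^{E_i}$. Then $\log^*E_i=\log^*(D/w)+i$, so $t_j+4>E_{k_0-2-j}$ for $j\le k_0-2$. Also $E_2\ge15E_0$, $E_3\ge e^{15}E_0^2$ and $E_{i+1}\ge2E_i$. Therefore
\[
t_j\ge2^{k_0-5-j}\,10^6(D/w)^2\qquad(j\le k_0-5).
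\]
Summing the step lengths and using \eqref{central}, we get $\|X^k-X^0\|\le10^{-6}\pi w^2/D\le\delta(X^*)/4$ for $k\le k_0-4$. On the other hand, $\delta(X^0)\le D/t_0\le\delta(X^*)/2$, so $\eps_0\ge\delta(X^*)/2$. Thus $\eps_k\ge\eps_0/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}(c)]
We have $1/(1-q)=L(X^*)/\lambda_{\min}(H(X^*))\in[1,4\Lambda+18]$. Together with (a), this settles the case of bounded $\Lambda$. So assume that $\Lambda$ exceeds a large absolute constant.

Let $\mathbf e_1=(1,0)$, and choose coordinates and scale so that $\pm\mathbf e_1$ are the ends of a diameter. Then $w=2e^{-\Lambda}$. The area of $\Omega$ is at least its vertical extent, so this extent is at most $2w$. The boundary consists of the graphs of a concave and a convex function on $[-1,1]$, both vanishing at $\pm1$. Each of these functions $g$ satisfies
\begin{equation}\label{slopes}
|g|\le2w,\qquad\int_{-1}^1|g'(a)|\,da\le4w,\qquad|g'(a)|\le4w\quad\text{for }|a|\le\tfrac12 .
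\end{equation}
For $X=(x_1,x_2)\in\Omega$, it follows that $f(X)=2\int_{-1}^1|x_1-a|\,da+O(w)=2+2x_1^2+O(w)$. Hence $|x_1^*|\le1/8$. Let $Q$ be the set of interior points with $|x_1|\le1/4$. By (a), $X^k\in Q$ for all $k\ge k_1:=k_0+2+\lceil3/\omega\rceil$.

\emph{The value of $L$.} For $X\in Q$, a boundary point with abscissa $a$ is within $|x_1-a|+2w$ of $X$, and
\[
\int_{-1/2}^{1/2}\frac{da}{|x_1-a|+2w}\ge2\ln\frac1{8w}\ge2\Lambda-6 .
\]
Thus $L\ge4\Lambda-12$ on $Q$. Join the center of an inscribed disk of radius $w/3$ to $\pm\mathbf e_1$. By concavity of $\delta$, every vertical chord with $|a|\le1/2$ contains a point where $\delta\ge w/12$. So every height is at least $w/12$ at one end of this chord. The identity in \eqref{height} now gives
\[
\delta(T(X))\ge\frac{w(2\Lambda-6)}{12L(X)}\qquad(X\in Q).
\]
By \eqref{Lbound}, the convex set $Q'=\{X\in Q:\delta(X)\ge cw\}$ contains $X^*$ and every $X^k$ with $k>k_1$. By Lemma \ref{planar} and the lower bound above, $L=4\Lambda+O(1)$ on $Q'$.

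\emph{The Hessian.} Fix $X\in Q'$. The matrix $N(\xi)=(I-uu^\top)/\|\xi-X\|$ is the derivative of $u$ with respect to $\xi$. Along each graph, therefore,
\[
\int_{-1}^1N\,(1,g')^\top da=u(\mathbf e_1)-u(-\mathbf e_1)=2\mathbf e_1+O(w).
\]
The contribution of this graph to $H(X)\mathbf e_1$ is $\int N\,(\sqrt{1+g'^2},0)^\top da$. By \eqref{slopes}, the two integrals differ by at most
\[
2\int_{-1}^1\frac{|g'|\,da}{\|\xi-X\|}\le8wL(X)+32w=O(w\Lambda).
\]
Hence $H(X)\mathbf e_1=4\mathbf e_1+O(w\Lambda)$, and $H(X)$ has an eigenvalue $4+O(w\Lambda)$. This is the smaller eigenvalue, because the trace of $H$ is $L$.

Since $w\Lambda^2=O(1)$, we conclude that $1/(1-q)=\Lambda+O(1)$. Applying \eqref{contract} on $Q'$ gives $\eps_{k+1}\le e^{-1/(\Lambda+C)}\eps_k$ for $k>k_1$. The errors never increase and $k_1-k_0=O(\Lambda)$, so (c) follows.
\end{proof}

\section{Estimating the Average Distance in Any Dimension}\label{estimates}

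In this section and the next, $\mu$ is the probability measure of the boundary model with $d\ge3$, or of the solid model with $d\ge2$. Let $\nu$ be the uniform probability measure on $\Omega$. Choose coordinates in which $\nu$ has mean zero and covariance $\Sigma=\mathrm{diag}(\sigma_1^2,\dots,\sigma_d^2)$, with $\sigma_1\ge\dots\ge\sigma_d>0$. Put
\begin{equation}\label{lambda}
R_j^2=\sum_{i\ge j}\sigma_i^2,\qquad R=R_1,\qquad r=R_2,\qquad\lambda=\ln\frac Rr=-\frac12\ln\Bigl(1-\frac{\|\Sigma\|}{\mathrm{tr}\,\Sigma}\Bigr).
\end{equation}
We write $\xi=(\xi_1,\xi^\perp)$ to separate the first coordinate. We need the following published results.
\begin{enumerate}
\item[(F1)] For convex bodies in $\RR^n$, $n\ge2$, the $n$th root of volume and the $(n-1)$st root of surface area are concave under Minkowski combinations \cite[Chapter 7]{S14}.
\item[(F2)] Marginals of log-concave densities are log-concave \cite{P73}. A log-concave density on $\RR^m$ with mean zero and identity covariance is at most $C_me^{-c_m\|z\|}$ \cite[Theorem 5(a) of the arXiv version]{KS16}. We use this only for $m\le8$, so the constants are absolute.
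\item[(F3)] Let $G$ be a standard Gaussian vector and $u,v$ unit vectors. Then $\ip Gu$ and $\ip Gv$ have opposite signs with probability $\frac1\pi\arccos\ip uv\ge0.439(1-\ip uv)$ \cite{GW95}.
\end{enumerate}

Surface measure is not log-concave, so we compare it with a measure that is. Let $V$ and $A$ be the volume and surface area of $\Omega$. Put $s=V/A$, and let $\tilde\nu$ be the uniform probability measure on $\tilde\Omega=\Omega+B(0,s)$.

\begin{lemma}\label{compare}
We have $s\le3\sigma_d$, $\nu\le e\tilde\nu$ and $\mathrm{Cov}(\tilde\nu)\succeq\Sigma/e$. Suppose that $0<h\le s$, and that $g,\tilde g\ge0$ are Borel functions with $g(\xi)\le\tilde g(\eta)$ whenever $\|\xi-\eta\|\le h$. Then
\begin{equation}\label{transfer}
\int g\,d\mu\le\frac{es}h\int\tilde g\,d\tilde\nu .
\end{equation}
Moreover, for every $v\in\RR^d$,
\begin{equation}\label{moments}
\int\ip\xi v^4\,d\tilde\nu+\int\ip\xi v^4\,d\mu\le C\ip{\Sigma v}v^2 .
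\end{equation}
\end{lemma}

\begin{proof}
By Chebyshev's inequality, $\nu(|\xi_d|\le2\sigma_d)\ge3/4$. So some hyperplane section of $\Omega$ has area at least $3V/(16\sigma_d)$. The surface area $A$ is at least twice this, which gives $s\le3\sigma_d$. The function $t\mapsto\mathrm{vol}(\Omega+B(0,t))$ has derivative $A$ at zero, so (F1) gives $\mathrm{vol}(\tilde\Omega)\le V(1+1/d)^d\le eV$. Hence $\nu\le e\tilde\nu$, and the covariance bound follows.

In the solid model, \eqref{transfer} is now immediate. In the boundary model, let $S_\tau$ be the set of points at distance $\tau$ from $\Omega$, where $0<\tau\le h$. The nearest-point projection onto $\Omega$ is $1$-Lipschitz and maps $S_\tau$ onto $S$. Hence $\int_Sg\le\int_{S_\tau}\tilde g$, with respect to surface area. Integrating in $\tau$ by the coarea formula gives $hA\int g\,d\mu\le eV\int\tilde g\,d\tilde\nu$, which is \eqref{transfer}.

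For $v\ne0$, put $\sigma^2=\ip{\Sigma v}v$. Then $\tilde\nu(|\ip\xi v|\le2\sigma)\ge3/(4e)$. By the density bound in (F2), the standard deviation of $\ip\xi v$ under $\tilde\nu$ is at most $C\sigma$. By Chebyshev's inequality, so is the absolute value of its mean. The tail bound in (F2) then gives \eqref{moments} for $\tilde\nu$. For $\mu$, apply \eqref{transfer} with $h=s$ and $\tilde g(\eta)=(|\ip\eta v|+s\|v\|)^4$, noting that $s\|v\|\le3\sigma$.
\end{proof}

Summing second moments over the coordinates, we obtain
\begin{equation}\label{second}
\int\|\xi\|^2d\mu\le CR^2,\qquad\int\|\xi^\perp\|^2d\mu\le Cr^2,\qquad\|X^*\|\le f(X^*)+f(0)\le CR .
\end{equation}

\begin{lemma}\label{balls}
Let $1\le m\le7$, with $m\le d-1$ in the boundary model and $m\le d$ in the solid model. For all $X$ and all $t>0$,
\begin{equation}\label{small}
\mu(B(X,t))\le\frac{Ct^m}{R_1\cdots R_m}\,e^{-c(\|X\|-2t)_+/R} .
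\end{equation}
Consequently, with $M=R+\|X\|$,
\begin{equation}\label{Lspace}
\frac cM\le L(X)\le\frac{C(1+\lambda)}M .
\end{equation}
If $\sigma_1^2\le R^2/12$, then also
\begin{equation}\label{negative}
\int\|X-\xi\|^{-6}\,d\mu\le CM^{-6} .
\end{equation}
\end{lemma}

\begin{proof}
We first treat $\tilde\nu$, for $m\le\min\{8,d\}$. Choose independent uniform signs $\zeta_1,\dots,\zeta_d$. For $1\le j\le m$, put
\[
\ell_j(y)=\sum_{i\equiv j\ (\mathrm{mod}\ m)}\zeta_iy_i,\qquad v_j^2=\sum_{i\equiv j\ (\mathrm{mod}\ m)}\sigma_i^2\in[R_j^2/m,\,R^2].
\]
Fix the signs. The vector $(\ell_j(\xi)/v_j)_{j\le m}$ has identity covariance under $\nu$. By Lemma \ref{compare}, under $\tilde\nu$ it has bounded mean and covariance between $I/e$ and $CI$. By (F2), the density of $\ell(\xi)=(\ell_j(\xi))_j$ under $\tilde\nu$ is therefore at most $C(R_1\cdots R_m)^{-1}e^{-c\|z\|/R}$.

Now fix $y$ and average over the signs. We have $\EE\|\ell(y)\|^2=\|y\|^2$ and $\EE\|\ell(y)\|^4\le3\|y\|^4$. Let $\xi\in B(X,t)$. By the Paley--Zygmund and Markov inequalities, with probability at least $3/16-1/16$ we have both $\|\ell(\xi)\|\ge\|\xi\|/2$ and $\|\ell(\xi)-\ell(X)\|\le4t$. Fubini's theorem and the density bound give
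\begin{equation}\label{smallnu}
\tilde\nu(B(X,t))\le\frac{Ct^m}{R_1\cdots R_m}\,e^{-c(\|X\|-t)_+/R} .
\end{equation}
This proves \eqref{small} in the solid model. In the boundary model, \eqref{transfer} with $h=\min\{s,t\}$ gives
\[
\mu(B(X,t))\le e\max\{1,s/t\}\,\tilde\nu(B(X,2t)).
\]
For $t\ge s$, use \eqref{smallnu} with exponent $m$. For $t<s$, use it with exponent $m+1$, together with $s\le3R_{m+1}$.

For $t\le M/4$, the exponential in \eqref{small} is at most $Ce^{-cM/R}$. Taking $m=1$ and $m=2$, we get
\[
L(X)\le Ce^{-cM/R}\int_0^M\frac{dt}{R\max\{r,t\}}+\frac4M=\frac{Ce^{-cM/R}}R\Bigl(1+\lambda+\ln\frac MR\Bigr)+\frac4M\le\frac{C(1+\lambda)}M .
\]
Jensen's inequality gives $L(X)\ge1/f(X)\ge c/M$.

If $\sigma_1^2\le R^2/12$, then $d\ge12$ and $R_7^2\ge R^2/2$. Taking $m=7$, the integral in \eqref{negative} equals
\[
6\int_0^\infty\mu(B(X,t))\,t^{-7}dt\le Ce^{-cM/R}MR^{-7}+CM^{-6}\le CM^{-6}.\qedhere
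\]
\end{proof}

The next lemma takes the place of the planar inequality $H\succeq\pi I$. Its constant does not deteriorate when the body is thin.

\begin{lemma}\label{growth}
For every $v\in\RR^d$,
\[
f(X^*+v)-f(X^*)\ge\frac{c\|v\|^2}{R+\|v\|} .
\]
\end{lemma}

\begin{proof}
Let $G$ be a standard Gaussian vector, and let $\mu_G$ be the law of $Z=\ip G{\xi-X^*}$ under $\mu$. We show that, with probability bounded below, $\mu_G$ dominates a density $c/R$ on an interval of length $cR$ centered at zero.

\emph{Step 1: most of $\mu_G$ is unimodal.} We claim that $\mu_G\ge\varphi_G(z)\,dz$ for a quasi-concave function $\varphi_G\ge0$ whose missing mass $\Delta(G)=1-\int\varphi_G$ satisfies $\EE\Delta\le1/4$. In the solid model, take the density of $\mu_G$ and use (F2).

In the boundary model, let $\theta=G/\|G\|$ and let $n$ be the outer normal. Consider the image under $Z$ of the measure $\sqrt{1-\ip n\theta^2}\,d\mu$. By the coarea formula, it has a density $\varphi_G$. On the open range of $Z$, this density is proportional to the $(d-2)$-dimensional boundary area of the section $\Omega\cap\{Z=z\}$, and we take it to be zero elsewhere. It is quasi-concave by (F1) and the monotonicity of surface area. By rotation invariance, $\EE\Delta=1-\EE\sqrt{1-\theta_1^2}$. This equals $1-\pi/4$ for $d=3$, and it is at most $\EE\theta_1^2=1/d$ for $d\ge4$. The claim follows.

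\emph{Step 2: zero is often central for $\mu_G$.} Almost surely $\mu_G(\{0\})=0$. Let $p(G)\le1/2$ be the smaller of the masses that $\mu_G$ gives to the two half-lines. Two independent customers have values of $Z$ with opposite signs with probability $2p(1-p)$. Since $\int u\,d\mu=0$ at $X^*$, (F3) gives
\[
\EE[2p(1-p)]\ge0.439\Bigl(1-\Bigl\|\int u\,d\mu\Bigr\|^2\Bigr)=0.439 .
\]
By concavity, $\EE p\ge0.32$. Hence $\EE(p-\Delta)\ge0.07$. As $p-\Delta\le1/2$, we have $p-\Delta\ge0.03$ with probability at least $0.08$. In that event, $\varphi_G$ has mass at least $0.03$ on each half-line.

\emph{Step 3: the scale is $R$.} By \eqref{second} and by \eqref{small} with $m=1$,
\[
\EE\mu_G(|z|>\beta R)\le C\beta^{-2},\qquad\EE\mu_G(|z|<\alpha R)\le\mu(B(X^*,\sqrt\alpha R))+\sqrt\alpha\le C\sqrt\alpha .
\]
Fix absolute constants $0<\alpha<\beta$ for which these bounds sum to at most $10^{-4}$. By Markov's inequality and Step 2, there is an event $\mathcal E$ of probability at least $0.07$ on which $\varphi_G$ has mass at least $0.02$ in each of $[\alpha R,\beta R]$ and $[-\beta R,-\alpha R]$. On $\mathcal E$, quasi-concavity gives $\varphi_G\ge0.02/(\beta R)$ throughout $[-\alpha R,\alpha R]$.

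\emph{Step 4: averaging.} Put $b=\ip Gv$ and $\psi(z)=|z-b|-|z|+b\,\mathrm{sgn}\,z$. This function is nonnegative, and it equals $2|b-z|$ for $z$ strictly between $0$ and $b$. We have $\EE|\ip Gy|=\sqrt{2/\pi}\,\|y\|$. Also $\EE[b\,\mathrm{sgn}\,Z]=\sqrt{2/\pi}\,\ip vu$, whose $\mu$-integral is zero. Therefore
\[
f(X^*+v)-f(X^*)=\sqrt{\frac\pi2}\;\EE\int\psi\,d\mu_G\ge\frac cR\,\EE\bigl[\mathbf 1_{\mathcal E}\min\{|b|,\alpha R\}^2\bigr].
\]
The event $|b|<0.01\|v\|$ has probability at most $0.01$. So the right side is at least $c\|v\|^2/R$ when $\|v\|\le R$. By convexity, the left side is then at least $c\|v\|$ when $\|v\|\ge R$.
\end{proof}

\section{The Rate of Convergence for Higher-Dimensional Boundaries and Solid Bodies}\label{space}

\begin{theorem}\label{thm2}
There are absolute constants $c,C>0$ with the following property. Consider the boundary model of a convex body in dimension $d\ge3$, or the solid model in dimension $d\ge2$, and let $\lambda$ be as in \eqref{lambda}. From every $X^0\in\RR^d$, the Weiszfeld procedure is well defined, $\eps_1\le\eps_0$, and
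\[
\eps_{k+1}\le\frac{C\lambda}{1+C\lambda}\,\eps_k\qquad\text{for all }k\ge1 .
\]
Moreover,
\[
\frac{c\lambda}{1+c\lambda}\le q\le\frac{C\lambda}{1+C\lambda} .
\]
\end{theorem}

\begin{proof}[Proof of the upper bounds]
The procedure is well defined by \eqref{Lspace}, and the errors are nonincreasing by \eqref{fejer}. Let $k\ge1$ and $\eps_k>0$, and put $\theta=\eps_{k+1}/\eps_k$. Lemma \ref{growth}, \eqref{Lspace} and $\|X^*\|\le CR$ give
\[
f(X^{k+1})-f(X^*)\ge\frac{c\,\eps_{k+1}^2}{R+\eps_k},\qquad L(X^k)\le\frac{C(1+\lambda)}{R+\eps_k} .
\]
So \eqref{fejer} yields $\theta^2(1+c/(1+\lambda))\le1$, and hence
\begin{equation}\label{gap}
1-\theta\ge\frac c{1+\lambda} .
\end{equation}

We next show that $\theta\le C\sigma_1^2/R^2$. Since $\theta\le1$, we may assume $\sigma_1^2\le R^2/12$. As in \cite[Theorem 3.3]{MS23}, we apply the Cauchy--Schwarz inequality to the weighted mean. By \eqref{moments}, \eqref{Lspace} and \eqref{negative}, for every $X$ and every unit vector $v$,
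\[
|\ip{T(X)}v|\le\frac1{L(X)}\Bigl(\int\ip\xi v^2d\mu\Bigr)^{1/2}\Bigl(\int\|X-\xi\|^{-2}d\mu\Bigr)^{1/2}\le C\sigma_1 .
\]
Thus $X=X^k$ and $X^*$ both have norm at most $C\sigma_1$. Write $a=\|X-\xi\|$ and $a_*=\|X^*-\xi\|$. Since $\nabla f(X^*)=0$,
\[
L(X)\ip{T(X)-X^*}v=\int\ip{\xi-X^*}v\Bigl(\frac1a-\frac1{a_*}\Bigr)d\mu=\int\frac{\ip{\xi-X^*}v\,\ip{2\xi-X-X^*}{X-X^*}}{aa_*(a+a_*)}\,d\mu .
\]
By \eqref{moments}, the two factors in the numerator have $L^4(\mu)$ norms at most $C\sigma_1$ and $C\sigma_1\eps_k$. The reciprocal of the denominator is at most $a^{-3}+a_*^{-3}$, whose $L^2(\mu)$ norm is at most $CR^{-3}$ by \eqref{negative}. As $L(X)\ge c/R$, H\"older's inequality gives $\theta\le C\sigma_1^2/R^2$.

Now $\sigma_1^2/R^2=1-e^{-2\lambda}\le\min\{1,2\lambda\}$. With \eqref{gap}, this shows $\theta/(1-\theta)\le C\lambda$, which is the stated contraction. The upper bound on $q$ follows from the remark after its definition.
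\end{proof}

\begin{proof}[Proof of the lower bound]
We must show that $q/(1-q)\ge c\lambda$. Write $a=\|\xi-X^*\|$.

\emph{Large $\lambda$.} We use $1/(1-q)\ge L(X^*)/H_{11}(X^*)$, and first show that $H_{11}(X^*)\le C/\sigma_1$. We have
\[
H_{11}(X^*)=\int\kappa\,d\mu,\qquad\kappa(\xi)=\frac{\|(\xi-X^*)^\perp\|^2}{\|\xi-X^*\|^3},
\]
with $\kappa(X^*)=0$. Likewise $\int\kappa\,d\tilde\nu=\partial_1^2\tilde f(X^*)$, where
\[
\tilde f(X)=\int\|X-\xi\|\,d\tilde\nu=\sqrt{\frac\pi2}\;\EE\int|\ip G{X-\xi}|\,d\tilde\nu .
\]
By Lemma \ref{compare} and (F2), the density of $\ip G\xi$ under $\tilde\nu$ is at most $C/(\sigma_1|G_1|)$. Also $\int(|z+b|+|z-b|-2|z|)\,dz=2b^2$. Taking $b=tG_1$, we see that the second difference of $\tilde f$ with step $t$ in the first coordinate is at most $Ct^2/\sigma_1$. Hence $\int\kappa\,d\tilde\nu\le C/\sigma_1$.

If $a\ge r$ and $\|\eta-\xi\|\le s\le3r$, then $\|\eta-X^*\|\le4a$, and so $\kappa(\xi)\le128\kappa(\eta)+18r^2/a^3$. If $a<r$, we use $\kappa(\xi)\le1/a$. Apply \eqref{transfer} with $h=s$ to $g=(\kappa-18\min\{1/a,r^2/a^3\})_+$ and $\tilde g=128\kappa$. This gives
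\[
H_{11}(X^*)\le\frac C{\sigma_1}+18\int_0^r\frac{\mu(B(X^*,t))}{t^2}\,dt+54r^2\int_r^\infty\frac{\mu(B(X^*,t))}{t^4}\,dt\le\frac C{\sigma_1},
\]
where we used \eqref{small} with $m=2$ in the first integral and $m=1$ in the second.

To bound $L(X^*)$ from below, put $f_1(x)=\int|x-\xi_1|\,d\mu$. For every $Y=(y_1,Y^\perp)$,
\begin{equation}\label{sandwich}
f_1(y_1)\le f(Y)\le f_1(y_1)+\int\|\xi^\perp-Y^\perp\|\,d\mu .
\end{equation}
With \eqref{second}, this gives $f(x_1^*,0)\le f(X^*)+Cr$. By Lemma \ref{growth} and $\|X^*\|\le CR$, we get $\|(X^*)^\perp\|\le C\sqrt{rR}$. Hence
\[
\gamma:=\int\|(\xi-X^*)^\perp\|\,d\mu\le C\sqrt{rR}=CRe^{-\lambda/2}.
\]
Let $\mathbf e_1$ be the first coordinate vector and let $0<t\le R$. Using Lemma \ref{growth}, then \eqref{sandwich}, and then Markov's inequality, we obtain
\begin{align*}
ct^2/R&\le f(X^*+t\mathbf e_1)+f(X^*-t\mathbf e_1)-2f(X^*)\\
&\le2t\,\mu(|\xi_1-x_1^*|\le t)+2\gamma\ \le\ 2t\,\mu(B(X^*,2t))+4\gamma .
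\end{align*}
So $\mu(B(X^*,2t))\ge ct/R$ whenever $CRe^{-\lambda/4}\le t\le R$. Integrating over this range, we find an absolute constant $\lambda_0$ such that, for $\lambda\ge\lambda_0$, both $L(X^*)\ge c\lambda/R$ and $\sigma_1\ge R/2$. Hence $1/(1-q)\ge c\lambda$. After increasing $\lambda_0$, we have $q/(1-q)\ge c\lambda/2$ for all $\lambda\ge\lambda_0$.

\emph{The case $\lambda\le\lambda_0$.} Here $L(X^*)\le C/R$ and $\sigma_1^2/R^2\ge c\lambda$. Since $J$ has trace one, $q\ge1/d$. So we may assume that $d$ exceeds a large absolute constant.

The divergence theorem and \eqref{second}, applied to the boundary model, give $dV=\int_S\ip\xi n\le CAR$. Thus $s\le CR/d\le C\sigma_1/\sqrt d$. In either model, \eqref{transfer} and (F2) then give
\[
\mu(|\xi_1-x_1^*|\le t)\le\frac{C(t+s)}{\sigma_1}\le\frac12
\]
when $t$ is a small absolute multiple of $\sigma_1$. By \eqref{second}, $\mu(a>CR)\le1/4$. Therefore
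\[
q\ge J_{11}=\frac1{L(X^*)}\int\frac{(\xi_1-x_1^*)^2}{a^3}\,d\mu\ge\frac{c\,\sigma_1^2}{R^2}\ge c\lambda .\qedhere
\]
\end{proof}

\section{Discussions}

For the boundary of a convex $n$-gon, each step consists of $O(n)$ elementary edge integrals, as in \cite{ZC14}, with each edge weighted by its length. By Theorem \ref{thm1}, from any interior start,
\[
k_0+\bigl(\ln(D/w)+C\bigr)\ln(C/\eps)
\]
steps reduce the error by a factor $\eps\in(0,1)$. Other positive edge weights are covered by Proposition \ref{prop}, though without an explicit rate.

Theorem \ref{thm2} shows that, in the models it covers, slow convergence occurs only when the body is close to a line segment. Even then, the cost is logarithmic in $R/r$. At the other extreme, suppose that $\Sigma$ is a multiple of the identity, as it is for a cube or a regular simplex. Then $\lambda=\frac12\ln\frac d{d-1}$, and each step after the first multiplies the error by $O(1/d)$.

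We have found the leading constant of the rate only for planar boundaries. In Theorem \ref{thm2}, the ratio $q/(1-q)$ is determined up to absolute factors, which we have not tried to optimize.

\begin{thebibliography}{99}
\bibitem{BS15} A. Beck and S. Sabach, Weiszfeld's method: old and new results, \emph{J. Optim. Theory Appl.} 164 (2015), 1--40.
\bibitem{CS86} T. M. Cavalier and H. D. Sherali, Euclidean distance location-allocation problems with uniform demands over convex polygons, \emph{Transportation Sci.} 20 (1986), 107--116.
\bibitem{C16} M. B. Cohen, Y. T. Lee, G. Miller, J. Pachocki, and A. Sidford, Geometric median in nearly linear time, \emph{Proc. STOC} (2016); arXiv:1606.05225.
\bibitem{E80} U. Eckhardt, Weber's problem and Weiszfeld's algorithm in general spaces, \emph{Math. Programming} 18 (1980), 186--196.
\bibitem{FMB05} S. P. Fekete, J. S. B. Mitchell, and K. Beurer, On the continuous Fermat-Weber problem, \emph{Oper. Res.} 53 (2005), 61--76.
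\bibitem{GW95} M. X. Goemans and D. P. Williamson, Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming, \emph{J. ACM} 42 (1995), 1115--1145.
\bibitem{K74} I. N. Katz, Local convergence in Fermat's problem, \emph{Math. Programming} 6 (1974), 89--104.
\bibitem{KS16} A. K. H. Kim and R. J. Samworth, Global rates of convergence in log-concave density estimation, \emph{Ann. Statist.} 44 (2016), 2756--2779; arXiv:1404.2298.
\bibitem{K73} H. W. Kuhn, A note on Fermat's problem, \emph{Math. Programming} 4 (1973), 98--107.
\bibitem{MS23} S. Minsker and N. Strawn, The geometric median and applications to robust mean estimation, arXiv:2307.03111 (2023).
\bibitem{P73} A. Pr\'ekopa, On logarithmic concave measures and functions, \emph{Acta Sci. Math. (Szeged)} 34 (1973), 335--343.
\bibitem{S14} R. Schneider, \emph{Convex Bodies: The Brunn--Minkowski Theory}, 2nd ed., Cambridge University Press, 2014.
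\bibitem{VE80} H. Voss and U. Eckhardt, Linear convergence of generalized Weiszfeld's method, \emph{Computing} 25 (1980), 243--251.
\bibitem{W37} E. Weiszfeld, Sur le point pour lequel la somme des distances de $n$ points donn\'es est minimum, \emph{T\^ohoku Math. J.} 43 (1937), 355--386.
\bibitem{ZC14} T. T. C. K. Zhang and J. G. Carlsson, On the continuous Fermat-Weber problem for a convex polygon using Euclidean distance, arXiv:1403.3715 (2014).
\end{thebibliography}

\end{document}
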